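# Spurious fractional cointegration in curve time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the high-order principal components of a curve time series that is fractionally integrated of order $d\in(1/2,3/2)$ in every direction, and hence is not cointegrated. We assume a linear process with sufficiently many moments and regularly varying long-run covariance eigenvalues, and we consider indices $j$ of the order of a polynomially growing bandwidth $m$. Uniformly in such $j$, bounded quadratic statistics of the $j$-th score behave like those of a stationary cycle with an explicit spectral density. The local Whittle estimate of the score follows a deterministic curve in $j/m$ that runs from $d$ to $-d$, truncated to the admissible range. Classifying scores by estimated memory therefore produces spurious nonstationary and stationary long-memory subspaces, with dimensions proportional to the bandwidth.

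**MSC:** Primary 62M10; secondary 62H25, 60B20.

**Keywords:** fractional cointegration, functional principal component analysis, local Whittle estimator, spurious factors, quantum unique ergodicity.

## 1 Introduction

The persistence of a curve time series is commonly examined through its functional principal component scores. Chang, Kim and Park (2016) and Nielsen, Seo and Seong (2023) use principal components to isolate unit root trends, and Li, Robinson and Shang (2020, 2021, 2023) do so for fractional processes. Seo and Shang (2024) split the function space into nonstationary, long-range dependent and short-range dependent subspaces. They estimate the memory of the second from the first scores beyond the nonstationary ones. Chen and Hurvich (2006) give a related method for vector series. In this literature, a decline in memory from one score to the next is read as cointegration.

The supporting theory keeps the dimension of the dominant subspace and the index of the score fixed. In applications, however, the index is often a sizeable fraction of the local Whittle bandwidth. To interpret a decline in memory, one needs to know how such scores behave when there is no cointegration at all.

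The closest result is that of Onatski and Wang (2021). For a panel of random walks with diverging effective rank, they show that a fixed number of leading factors converge to cosines, and that unit root tests on the residuals can mislead. See also Antognini and Sohl-Dickstein (2018) and Moore, Ahmed and Antia (2018). That regime excludes a fixed trace-class covariance, and so excludes a fixed curve process.

We solve the problem for nonstationary fractional curves whose long-run covariance eigenvalues decay like $i^{-a}$ with $a>1$. For indices growing like a power of the sample size, we find the limiting form of each eigenvalue, score and eigenfunction. The results hold for all indices in the range simultaneously, and the innovations need not be Gaussian or have independent coordinates. The limiting spectral density of a score *vanishes* at the origin like $|\lambda|^{2d}$, although every fixed projection of the data is integrated of order $d$. This yields an explicit curve of spurious memory estimates.

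Averages of eigenvector overlaps over many indices follow from resolvent limits, as in Ledoit and Péché (2011). A statement about each eigenvector is a form of quantum unique ergodicity. For mean-field or well-conditioned models this is known, with error rates that we do not attempt; see Cipolloni, Erdős and Schröder (2021), Erdős, Henheik and Riabov (2026) and arXiv:2612.09201. Here the temporal and spatial covariances both have unbounded condition numbers, and we use a different argument. We prove an operator inequality on Fock space and transfer it to the data using the spectral inclusion theorems of Bandeira, Boedihardjo and van Handel (2023) and Brailovskaya and van Handel (2024).

Section 2 fixes notation and Section 3 states the model. Section 4 contains the results, Section 5 illustrates them, and Section 6 concludes. Proofs are in the appendices.

## 2 Preliminaries

Let $\mathcal H$ be a real, separable, infinite-dimensional Hilbert space. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. The operator $\Delta_+^{-d}$ is $(1-L)^{-d}$ applied to a series set to zero for $t\le0$. For integers $-T/2<k\le T/2$, put $\lambda_k=2\pi k/T$ and $f_k=T^{-1/2}(e^{\mathrm i\lambda_kt})_{t=1}^T$.

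Given $Z_1,\dots,Z_T$, let $\bar Z_t=Z_t-T^{-1}\sum_sZ_s$. Let $(\hat\mu_j,\hat v_j)$ be the eigenpairs of $T^{-1}\sum_t\bar Z_t\otimes\bar Z_t$, in decreasing order. The $j$-th standardized score is the unit vector
$$\hat u_j=(T\hat\mu_j)^{-1/2}\big(\langle\bar Z_t,\hat v_j\rangle\big)_{t=1}^T .$$
Its local Whittle estimate $\hat d_j$ with bandwidth $m$ (Robinson, 1995) minimizes
$$R_j(\delta)=\log\sum_{k=1}^m(k/m)^{2\delta}|f_k^*\hat u_j|^2-\frac{2\delta}m\sum_{k=1}^m\log(k/m)$$
over $[\Delta_1,\Delta_2]$, where $-1/2<\Delta_1<\Delta_2<\infty$.

## 3 Fractionally integrated functional time series without cointegration

**Assumption 1.** $Z_t=\mu+\Delta_+^{-d}X_t$ for some $\mu\in\mathcal H$ and $d\in(1/2,3/2)$, where
$$X_t=\sum_{l\ge0}C^{1/2}\phi_l\,\xi_{t-l}$$
and the following hold.

(a) $C=\sum_ic_i\,v_i\otimes v_i$ for an orthonormal basis $\{v_i\}$. The sequence $c_1\ge c_2\ge\dots>0$ is regularly varying of index $-a$, with $a>1$.

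(b) The $\phi_l$ are bounded operators with $\sum_l\phi_l=I$ and $\sum_ll^{1/2}\|\phi_l\|<\infty$.

(c) The sequences $\xi_t=(\xi_{t,i})_{i\ge1}$ are i.i.d. over $t$, with centered, uncorrelated coordinates of unit variance. For some $r\ge3$, the variables $\langle\xi_t,h\rangle=\sum_i\xi_{t,i}\langle v_i,h\rangle$ satisfy $\sup_{\|h\|=1}\mathbb E|\langle\xi_t,h\rangle|^r<\infty$.

**Assumption 2.** The integer $m=m_T$ satisfies $T^{\epsilon_0}\le m\le T^{1-2/r-\epsilon_0}$ for some $\epsilon_0>0$ and all large $T$.

The operator $C$ is the long-run covariance of $X_t$. It is injective, so $\langle Z_t,v\rangle$ has memory $d$ for every $v\ne0$, and no cointegrating vector exists. The $\phi_l$ need not commute with $C$. The customary bandwidth $m=\lfloor1+T^{0.65}\rfloor$ satisfies Assumption 2 when $r\ge6$.

## 4 Asymptotic results

Put $b=2d$ and $\gamma=a+b-1$. For $\beta>1$ let $\kappa_\beta=(\pi/\beta)/\sin(\pi/\beta)$. For $\beta\in\{a,b\}$ define $\theta_\beta=\pi\beta/\gamma\in(0,\pi)$ and the probability density
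$$p_\beta(x)=\frac{\sin\theta_\beta}{\kappa_\beta\sin(\pi/\gamma)}\cdot\frac{x^\beta}{1+2x^\beta\cos\theta_\beta+x^{2\beta}},\qquad x\ge0 .$$
For $\tau>0$ let $x_\tau=\kappa_\gamma\tau/(2\kappa_b)$ and $y_\tau=\kappa_\gamma\tau/\kappa_a$, and set
$$\Gamma_\tau=\sum_k\frac{1}{2mx_\tau}\,p_b\Big(\frac{|k|}{mx_\tau}\Big)f_kf_k^*,\qquad
\Upsilon_\tau=\sum_{i\ge1}\frac1{my_\tau}\,p_a\Big(\frac i{my_\tau}\Big)v_i\otimes v_i .$$
The matrix $\Gamma_\tau$ is circulant, so it is the covariance matrix of a stationary series. At $\tau=j/m$, neither $\Gamma_\tau$ nor $\Upsilon_\tau$ depends on $m$.

Throughout, $0<\tau_1<\tau_2<\infty$ are fixed and $\mathcal J=\{j:\tau_1m\le j\le\tau_2m\}$.

### 4.1 Eigenvalues, scores and eigenfunctions

**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold. Let $A_T$ be nonrandom real symmetric $T\times T$ matrices, and let $D_T$ be nonrandom self-adjoint operators on $\mathcal H$, all with uniformly bounded norms. Then:*

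(i) $\displaystyle\max_{j\in\mathcal J}\Big|\frac{\hat\mu_j}{c_j(T/j)^{2d-1}}-\frac{\kappa_a^a\,\kappa_b^b}{\pi^b\kappa_\gamma^\gamma}\Big|\to_p0$;

(ii) $\displaystyle\max_{j\in\mathcal J}\big|\hat u_j'A_T\hat u_j-\operatorname{tr}(A_T\Gamma_{j/m})\big|\to_p0$;

(iii) $\displaystyle\max_{j\in\mathcal J}\big|\langle\hat v_j,D_T\hat v_j\rangle-\operatorname{tr}(D_T\Upsilon_{j/m})\big|\to_p0$.

Part (ii) covers sample autocorrelations, averaged periodograms and sums of squares over subsamples. In each of these respects, the score resembles a stationary series whose spectrum peaks at Fourier index $j\kappa_\gamma/(2\kappa_b)$. Above the peak the spectrum decays like $|\lambda|^{-2d}$, and below it the spectrum behaves like $|\lambda|^{2d}$. Part (iii) shows that $\hat v_j$ is spread over a number of population eigenfunctions proportional to $j$.

For a unit root, the cycle has a closed form.

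**Corollary 4.1.** *Suppose that Assumptions 1 and 2 hold with $d=1$, and put $\varphi=\pi/(a+1)$. For any nonrandom lag $0\le h=O(T/m)$, the sample autocorrelation of the $j$-th score equals*
$$e^{-2z\varphi\cot\varphi}\,\frac{\sin(\varphi(1-2z))}{\sin\varphi}+o_p(1),\qquad z=\frac{jh}T,$$
*uniformly in $j\in\mathcal J$.*

As $a\downarrow1$, this damped oscillation tends to $\cos(\pi z)$, matching the cosines of Onatski and Wang (2021).

**Remark 4.1.** All results remain valid if a series $\varsigma_t$ with $\sup_t\mathbb E\|\varsigma_t\|^2<\infty$ is added to $Z_t$, provided $c_m(T/m)^{2d-1}\to\infty$. The addition changes the operator $\mathcal X$ of Appendix A by $o_p(1)$ in Hilbert–Schmidt norm, so Lemma A.2 is unaffected.

### 4.2 Estimation of the memory parameters

Let $\delta(\tau)$ be the root in $(-d-1/2,\infty)$ of
$$\int_0^1x^{2\delta}(1+\log x)\,p_b(x/x_\tau)\,dx=0. \tag{4.1}$$

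**Proposition 4.1.** *For $a>1$ and $d\in(1/2,3/2)$, the root exists, is unique and is real analytic in $\tau>0$. Moreover:*

(i) *$\delta(\tau)\to d$ as $\tau\to0$, and $\delta(\tau)\to-d$ as $\tau\to\infty$.*

(ii) *If $a\ge2d+1$, then $\delta$ is strictly decreasing.*

(iii) *As $\tau\to0$,*
$$\delta(\tau)=d-\Big\{\frac{\kappa_\gamma\sin(\pi(a-2)/\gamma)}{4\sin\theta_b}+o(1)\Big\}\,\tau\log(1/\tau).$$

**Theorem 4.2.** *Under Assumptions 1 and 2,*
$$\max_{j\in\mathcal J}\Big|\hat d_j-\min\big\{\max\{\delta(j/m),\Delta_1\},\Delta_2\big\}\Big|\to_p0 .$$

Thus every admissible value in $(-d,d)$ is the limiting estimated memory of some sequence of scores. By Proposition 4.1(iii), the distortion at small $j/m$ is downward when $a>2$ and upward when $a<2$, whatever the value of $d$.

### 4.3 The spurious decomposition

Let $\Delta_1<0$ and $\Delta_2>1/2$, and take $\tau_2$ so large that $\delta<0$ on $[\tau_2,\infty)$. Classifying the scores by estimated memory gives the dimensions
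$$\hat q_N=\#\{j\le\tau_2m:\hat d_j>1/2\},\qquad\hat q_S=\#\{j\le\tau_2m:0<\hat d_j\le1/2\}.$$

**Corollary 4.2.** *Under Assumptions 1 and 2,*
$$\hat q_N/m\to_p\operatorname{Leb}\{\tau:\delta(\tau)>1/2\},\qquad\hat q_S/m\to_p\operatorname{Leb}\{\tau:0<\delta(\tau)\le1/2\}.$$
*Both limits are positive and finite, and depend only on $a$ and $d$.*

**Remark 4.2.** These results do not contradict the fixed-dimension theory of Seo and Shang (2024), and they do not concern the variance-ratio test. They show that a pattern of nonstationary scores followed by stationary long-memory scores can arise without cointegration.

**Remark 4.3.** The effect comes from estimating and evaluating a direction on the same sample. Suppose that $d=1$ and $X_t$ is i.i.d. Conditionally on the sample, the projection of later observations on $\hat v_j$ is an ordinary random walk. This supports the out-of-sample analysis proposed by Moore, Ahmed and Antia (2018).

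## 5 Numerical illustration

Take $d=1$ and $a=3$. Then $p_b(x)\propto x^2/(1+x^4)$ and $x_\tau=\tau/\sqrt8$. Solving (4.1) gives $\delta(\tau)=1/2$ at $\tau\approx0.43$ and $\delta(\tau)=0$ at $\tau\approx0.78$. Such a functional random walk therefore appears to have about $0.43m$ nonstationary components and about $0.35m$ stationary long-memory components. These figures are evaluations of the limit, not simulations.

In the applications of Seo and Shang (2024), $m$ is 39 or 49. The scores examined beyond the estimated nonstationary subspace have $j/m$ between 0.14 and 0.31, so the regime $j\asymp m$ is relevant in practice. The example above does not by itself explain their estimates of about 0.4 at $j/m\approx0.15$, and we do not claim that their findings are spurious.

## 6 Conclusion

Under Assumptions 1 and 2, the principal components of a non-cointegrated curve series with index of order $m$ obey a law determined by the memory $d$ and the decay index $a$. In this setting, the benchmark of no cointegration for a plot of $\hat d_j$ against $j$ is the curve $\delta(j/m)$ rather than a horizontal line. Three cases are not covered here: stationary long memory, exponentially decaying eigenvalues, and the fluctuations of $\hat d_j$ around the curve, which a formal test would require.

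## Appendix A: Mathematical appendix

We write $\lesssim$ for inequality up to a constant that does not depend on $T$. For $z\in\mathbb C\setminus(-\infty,0]$,
$$\int_0^\infty\frac{dx}{x^\beta+z}=\kappa_\beta z^{1/\beta-1}. \tag{A.1}$$
For $z=\rho^\beta e^{\mathrm i\theta_\beta}$ with $\rho>0$,
$$\operatorname{Im}\frac z{x^\beta+z}=\kappa_\beta\sin(\pi/\gamma)\,p_\beta(x/\rho). \tag{A.2}$$
Together these show that $p_\beta$ integrates to one.

### A.1 Results used

Let $\Omega=\Omega_0+\sum_t\Omega_t$, where $\Omega_0$ is nonrandom and the $\Omega_t$ are independent centered real matrices of dimensions at most $N$. Put
$$\sigma^2=\Big\|\sum_t\mathbb E\Omega_t\Omega_t'\Big\|\vee\Big\|\sum_t\mathbb E\Omega_t'\Omega_t\Big\|,\qquad\bar R^2=\mathbb E\max_t\|\Omega_t\|^2 .$$
Let $v^2$ be the norm of the covariance matrix of the entries of $\Omega$.

For symmetric $\Omega$, write the Gaussian matrix with the same mean and covariance as $\Omega_G=\Omega_0+\sum_\alpha g_\alpha A_\alpha$, with $g_\alpha$ i.i.d. standard normal. The *free model* is
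$$\Omega_{\rm free}=\Omega_0\otimes1+\sum_\alpha A_\alpha\otimes(\ell_\alpha+\ell_\alpha^*).$$
Here the $\ell_\alpha$ are the creation operators on the full Fock space, so that $\ell_\alpha^*\ell_{\alpha'}=1\{\alpha=\alpha'\}$.

**(R1)** For symmetric $\Omega$ with $\bar R(\log N)^3\lesssim\sigma$, the expected Hausdorff distance between the spectra of $\Omega$ and $\Omega_G$ is $\lesssim v\sqrt{\log N}+\bar R^{1/6}\sigma^{5/6}\log N$ (Brailovskaya and van Handel, 2024, Section 2.2.1, unbounded case). With probability at least $1-e^{-t^2}$, every eigenvalue of $\Omega_G$ lies within a constant times $(v\sigma)^{1/2}(\log N)^{3/4}+vt$ of the spectrum of $\Omega_{\rm free}$ (Bandeira, Boedihardjo and van Handel, 2023, Theorem 2.1).

**(R2)** $\mathbb E\|\sum_t\Omega_t\|\lesssim\sigma\sqrt{\log N}+\bar R\log N$ (Tropp, 2016).

**(R3)** Let $W=m^{-1/2}D_1^{1/2}\mathcal GD_2^{1/2}$, where $\mathcal G$ has i.i.d. standard normal entries and dimensions asymptotically proportional to $m$. Let the $D_i$ be nonrandom, positive definite and bounded above and below. Suppose that their eigenvalue counting measures, divided by $m$, converge to $\nu_i$. Then the corresponding measure of $W'W$ converges in probability to a measure $\nu$. For $t>0$,
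$$\int\frac{x\,\nu(dx)}{x+t}=tz_1z_2,\qquad\text{where } z_1,z_2>0,\quad tz_2=\int\frac{x\,\nu_1(dx)}{1+z_1x},\quad tz_1=\int\frac{x\,\nu_2(dx)}{1+z_2x}.$$
See Couillet and Hachem (2014, Propositions 1.1 and 1.2 and equation (5)).

We also use a continuity principle.

**(R4)** Let $\nu_n,\nu$ be measures on $(0,\infty)$, with $\nu$ atomless. If $\int x(x+t)^{-1}d\nu_n\to\int x(x+t)^{-1}d\nu<\infty$ for all $t>0$, then $\nu_n(x,\infty)\to\nu(x,\infty)$ for all $x>0$.

Indeed, the functions $(1+x)/(x+t)$ span a dense subspace of $C[0,\infty]$. Hence the measures $x(1+x)^{-1}\nu_n(dx)$ converge weakly on $[0,\infty]$.

### A.2 Normalization

From now on $L$ is the $T\times T$ lag matrix, $J$ is the centering matrix, and $e_t$ is the $t$-th unit vector of $\mathbb R^T$. Put
$$\omega=\frac T{2\pi m},\qquad B=\omega^{-d}(I-L)^{-d},\qquad\Sigma_1=C/c_m,\qquad\Sigma_2=JBB'J.$$
Let $\mathcal X:\mathbb R^T\to\mathcal H$ have columns $\bar Z_t/(\omega^d\sqrt{mc_m})$. Its singular vectors are $\hat v_j$ and $\hat u_j$, and its singular values satisfy
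$$\hat s_j^2=T\hat\mu_j/(\omega^bmc_m). \tag{A.3}$$

The norms of $\Sigma_1$ and $\Sigma_2$ diverge, so we rescale. Let
$$E_i=(I+\Sigma_i)^{-1/2},\qquad S_i=I-E_i^2,\qquad F=E_2JB .$$
Then $FF'=S_2$, and
$$\mathcal Y:=E_1\mathcal XE_2=m^{-1/2}\sum_{l\ge0}\sum_{t=1}^TS_1^{1/2}\phi_l\,\xi_{t-l}(Fe_t)'.$$

Let $g(z)=\{1+\omega^d(1-z)^d\}^{-1}$ and $G=g(L)=B(I+B)^{-1}$. On the closed unit disc, $|\arg(1-z)^d|<3\pi/4$. Hence $g$ is analytic in the disc and continuous up to the boundary, and for $|\lambda|\le\pi$,
$$|g(e^{\mathrm i\lambda})|\lesssim(1+\omega|\lambda|)^{-d},\qquad|1-g(e^{\mathrm i\lambda})|\lesssim1\wedge(\omega|\lambda|)^d. \tag{A.4}$$
For any function $h$ with the same regularity, $h(L)x$ is a truncated convolution. Parseval's identity therefore gives
$$\|h(L)x\|^2\le\frac1{2\pi}\int_{-\pi}^\pi|h(e^{\mathrm i\lambda})|^2\Big|\sum_tx_te^{\mathrm i\lambda t}\Big|^2d\lambda. \tag{A.5}$$

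**Lemma A.1.**

(i) *$F=UG$ for a matrix $U$ with $\|U\|\le\sqrt2$. Also $\max_t\|Fe_t\|\lesssim\omega^{-1/2}$.*

(ii) *For fixed $z\in\mathbb C\setminus(-\infty,0]$,*
$$\Big\|\Sigma_1(I+z\Sigma_1)^{-1}-\sum_i\frac{v_i\otimes v_i}{(i/m)^a+z}\Big\|_1+\Big\|\Sigma_2(I+z\Sigma_2)^{-1}-\sum_k\frac{f_kf_k^*}{|k/m|^b+z}\Big\|_1=o(m).$$
*In particular, $\operatorname{tr}S_i\asymp m$.*

(iii) *If $Ju=u$ and $1\le n\le m$, then $\sum_{k=1}^n|f_k^*u|^2\lesssim(n/m)(\|u\|^2+u'\Sigma_2u)$.*

*Proof.* (i) Take $U'=(I+B')JE_2$. Then $G'U'=F'$, and
$$\|U'x\|^2\le2x'E_2(J+\Sigma_2)E_2x\le2\|x\|^2 .$$
Since $b>1$, (A.4) and (A.5) give $\|Ge_t\|^2\lesssim\omega^{-1}$.

(ii) The claim for $\Sigma_1$ follows from regular variation, Potter's bounds and dominated convergence.

Replacing $\Sigma_2$ by $BB'$ changes $\Sigma_2(I+z\Sigma_2)^{-1}$ by a matrix of bounded norm and rank at most two. Also,
$$BB'(I+zBB')^{-1}=\Phi(G):=G\{(I-G)^*(I-G)+zG^*G\}^{-1}G^*.$$
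For any matrix $G$ and any unit vector $x$, we have $\|(I-G)x\|^2+\|Gx\|^2\ge1/2$. The numerical range of the matrix in braces is thus bounded away from zero, and its inverse is bounded by a constant depending only on $z$.

Let $G_\circ=\sum_kg(e^{-\mathrm i\lambda_k})f_kf_k^*$. Both $G$ and $G_\circ$ have bounded norm and Hilbert–Schmidt norm $O(\sqrt m)$. Hence
$$\|\Phi(G)-\Phi(G_\circ)\|_1\lesssim\sqrt m\,\|G-G_\circ\|_2 .$$
Let $\mathcal F_T$ be the Fejér kernel, normalized to have mass one. Applying (A.5) to each $f_k$ gives
$$m^{-1}\|G-G_\circ\|_2^2\le\int\mathcal F_T(h)\,m^{-1}\sum_k\big|g(e^{\mathrm i(h-\lambda_k)})-g(e^{-\mathrm i\lambda_k})\big|^2dh .$$
The normalized sum is bounded, by (A.4). It tends to zero uniformly for $|h|\le\sqrt m/T$. This is because $g(e^{\mathrm ix/\omega})$ converges locally uniformly to a continuous function, while the terms with $|k|>Km$ contribute $O(K^{1-b})$. The remaining $h$ have Fejér mass $O(m^{-1/2})$. Thus $\|G-G_\circ\|_2^2=o(m)$.

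Finally, $\Phi(G_\circ)$ has eigenvalues $\{|2\omega\sin(\lambda_k/2)|^b+z\}^{-1}$, and $\omega\lambda_k=k/m$. Dominated convergence completes the proof.

(iii) Since $u=(I-G')(u+B'u)$, it suffices to show that $\|(I-G)f\|^2\lesssim n/m$ for every unit vector $f\in\operatorname{span}(f_1,\dots,f_n)$. For $2\lambda_n\le|\lambda|\le\pi$, the Cauchy–Schwarz inequality gives $|\sum_t(f)_te^{\mathrm i\lambda t}|^2\lesssim n/(T\lambda^2)$. By (A.4) and (A.5),
$$\|(I-G)f\|^2\lesssim(\omega\lambda_n)^b+\frac nT\int_0^\infty\frac{1\wedge(\omega\lambda)^b}{\lambda^2}\,d\lambda\lesssim\frac nm .\qquad\square$$

Let $\Pi$ be the projection on the first $\lceil T^c\rceil$ of the $v_i$. Regular variation allows us to fix $c>1$ such that $\operatorname{tr}((I-\Pi)\Sigma_1)\to0$. Put
$$\mathcal Y_0=m^{-1/2}\sum_{t=1}^T\Pi S_1^{1/2}\xi_t(Fe_t)'.$$
By Minkowski's inequality, $\mathbb E\|D\xi_t\|^r\lesssim\|D\|_2^r$ for every Hilbert–Schmidt operator $D$. By Lemma A.1 and Assumption 2, the parameters of $\mathcal Y_0$ therefore satisfy
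$$\sigma\asymp1,\qquad v\le m^{-1/2}\le T^{-\epsilon_0/2},\qquad\bar R\lesssim T^{1/r}\omega^{-1/2}\lesssim T^{-\epsilon_0/2}. \tag{A.6}$$

**Lemma A.2.** $\|\mathcal Y-\mathcal Y_0\|\to_p0$.

*Proof.* First,
$$\mathbb E\|(I-\Pi)\mathcal Y\|_2\lesssim\{\operatorname{tr}((I-\Pi)\Sigma_1)\}^{1/2}\sum_l\|\phi_l\|\to0 .$$
Set $e_t=0$ for $t\notin[1,T]$. Let $F_l$ be the matrix with columns $F_{l,t}=F(e_{t+l}-e_t)$, $t\in\mathbb Z$. Since $\sum_l\phi_l=I$,
$$\Pi\mathcal Y-\mathcal Y_0=\sum_{l\ge1}W_l,\qquad W_l=m^{-1/2}\sum_t\Pi S_1^{1/2}\phi_l\,\xi_tF_{l,t}' .$$
The columns of $F_l$ with $1\le t\le T$ form $UG(L^l-I)$. At most $l$ other columns are nonzero, and each has norm $O(\omega^{-1/2})$. Put $\epsilon_1=d-1/2\in(0,1)$. From $|1-e^{\mathrm il\lambda}|^2\lesssim(l|\lambda|)^{\epsilon_1}$, (A.4) and (A.5), we get
$$\|F_l\|^2+m^{-1}\|F_l\|_2^2\lesssim l\omega^{-\epsilon_1}.$$
So $W_l$ has $\sigma^2\lesssim\|\phi_l\|^2l\omega^{-\epsilon_1}$. It has at most $2T$ nonzero summands, so $\bar R\lesssim\|\phi_l\|T^{-\epsilon_0/2}$. Since $\omega\gtrsim T^{\epsilon_0}$, (R2) and Assumption 1(b) give $\sum_l\mathbb E\|W_l\|\to0$. $\square$

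### A.3 Singular values

Put $K_*=\kappa_a^a(2\kappa_b)^b$, and define $s_\tau>0$ by
$$s_\tau^2=K_*(\kappa_\gamma\tau)^{-\gamma}=\frac{\kappa_\gamma\tau}{x_\tau^by_\tau^a}.$$

**Lemma A.3.** $\max_{j\in\mathcal J}|\hat s_j-s_{j/m}|\to_p0$.

*Proof.* By monotonicity, it suffices to treat $j=\lfloor\tau m\rfloor$ for each fixed $\tau$. By Lemma A.1(ii) and (R4), the $\lfloor2xm\rfloor$-th eigenvalue of $\Sigma_2$ tends to $x^{-b}$ for each $x>0$.

*Truncation.* Fix $0<\eta<1<K$. Let $Q_1$ and $Q_2$ be the projections that remove the leading $\lfloor\eta m\rfloor$ eigenvectors of $\Sigma_1$ and the leading $\lfloor2\eta m\rfloor$ eigenvectors of $\Sigma_2$. Let $P_1\le Q_1$ and $P_2\le Q_2$ also remove the eigenvectors of rank beyond $Km$ and $2Km$, respectively. Put $\mathcal X_0=E_1^{-1}\mathcal Y_0E_2^{-1}$ and $W=P_1\mathcal X_0P_2$.

The operator $\mathcal X-Q_1\mathcal XQ_2$ has rank at most $3\eta m$. Since $Q_iE_i^{-1}$ is bounded, Lemma A.2 gives $\|Q_1(\mathcal X-\mathcal X_0)Q_2\|\to_p0$. Further,
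$$\mathbb E\|Q_1\mathcal X_0Q_2-W\|_2^2\le\frac1m\Big\{\operatorname{tr}((Q_1-P_1)\Sigma_1)\operatorname{tr}(Q_2\Sigma_2)+\operatorname{tr}(Q_1\Sigma_1)\operatorname{tr}((Q_2-P_2)\Sigma_2)\Big\}.$$
For $z>0$, the eigenvalues of $\Sigma_i$ below $1/z$ sum to at most $2\operatorname{tr}\Sigma_i(I+z\Sigma_i)^{-1}$. By Lemma A.1(ii) and (A.1), we can thus choose $K=K(\eta)\ge1/\eta$ so that the last display is at most $\eta^4m$ for large $T$. By Markov's inequality, with probability at least $1-\eta-o(1)$,
$$\mathcal X-W=(\text{an operator of rank}\le4\eta m)+(\text{an operator of norm}\le2\eta). \tag{A.7}$$

*Gaussian replacement.* The matrix $W$ is a sum of independent rank-one matrices $\Omega_t$ with $\sum_t\mathbb E\|\Omega_t\|^3\lesssim T\omega^{-3/2}=o(m)$. For $t_0>0$, the statistic
$$\mathcal N(W)=m^{-1}\operatorname{tr}W'W(W'W+t_0)^{-1}$$
is an affine function of $m^{-1}$ times the trace of the resolvent at $\mathrm i\sqrt{t_0}$ of the dilation $\left(\begin{smallmatrix}0&W\\W'&0\end{smallmatrix}\right)$. Its $q$-th derivative in a rank-one direction $\Omega$ is therefore $O(\|\Omega\|^q/m)$ for $q\le3$.

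Replace the $\xi_t$ by standard Gaussian sequences one at a time. The first two moments match. By Taylor's theorem, $\mathbb E\chi(\mathcal N(W))$ changes by $o(1)$ whenever $\chi$ has three bounded derivatives. Hence the conclusion of (R3) applies to $W$. The limit of $\mathcal N(W)$ is
$$N_\eta=t_0z_1z_2=\int_\eta^K\frac{z_1\,dy}{y^a+z_1}=2\int_\eta^K\frac{z_2\,dx}{x^b+z_2}$$
for some $z_1,z_2>0$.

*Removing the truncation.* By (A.1), $N_\eta^{a+b}\le K_*z_1z_2=K_*N_\eta/t_0$, so $N_\eta$ is bounded as $\eta\to0$. Since $K\to\infty$, both $z_1$ and $z_2$ are bounded. The equations, divided by $z_1$ and $z_2$ respectively, then show that both are bounded away from zero. Every limit point therefore satisfies
$$N=t_0z_1z_2=\kappa_az_1^{1/a}=2\kappa_bz_2^{1/b}>0 .$$
It follows that
$$N_\eta\to(K_*/t_0)^{1/\gamma}=\int_0^\infty\frac{s_\tau^2}{s_\tau^2+t_0}\,d\tau .$$
Now (R4), (A.7) and Weyl's inequalities for singular values prove the lemma. $\square$

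### A.4 Approximate null vectors

Define
$$H(s)=\begin{pmatrix}-sE_1^2&\mathcal Y_0\\\mathcal Y_0^*&-sE_2^2\end{pmatrix}.$$
In this subsection all operators are restricted to the invariant subspace $\Pi\mathcal H\oplus\mathbb R^T$. This does not affect Lemma A.1(ii).

Fix $\tau\in[\tau_1,\tau_2]$ and put $s=s_\tau$. Define
$$\zeta_1=sy_\tau^ae^{\mathrm i\theta_a},\qquad\zeta_2=sx_\tau^be^{\mathrm i\theta_b},\qquad\zeta=\operatorname{diag}(\zeta_1I,\zeta_2I),\qquad\Theta=\operatorname{Im}\zeta>0,$$
$$S=\operatorname{diag}(S_1,S_2),\qquad M=-\{s(I-S)+\zeta S\}^{-1}.$$
These matrices commute. The matrix $M$ is bounded, because the segment from $s$ to $\zeta_i$ avoids zero. We have $M^*=\bar M$ and
$$\operatorname{Im}M=\Theta S|M|^2. \tag{A.8}$$

For block-diagonal $D=\operatorname{diag}(D_1,D_2)$, put $\langle D\rangle_i=m^{-1}\operatorname{tr}(S_iD_i)$. Note that $S_iM_i=-\Sigma_i(s+\zeta_i\Sigma_i)^{-1}$ and $\zeta_1\zeta_2=-\kappa_\gamma\tau e^{\mathrm i\pi/\gamma}$. Lemma A.1(ii) and (A.1) therefore give
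$$\langle M\rangle_1\to-\kappa_\gamma\tau e^{\mathrm i\pi/\gamma}/\zeta_1=\zeta_2,\qquad\langle M\rangle_2\to\zeta_1. \tag{A.9}$$
Finally, put $[A]=\operatorname{tr}(A\operatorname{Im}M)/\operatorname{tr}(\operatorname{Im}M)$.

The next lemma is the key step. It splits an approximate null vector into two waves, each of which is an approximate eigenvector of an approximate isometry. The splitting is modelled on the non-backtracking decomposition of eigenfunctions on trees (Anantharaman and Sabri, 2019). Calculating with creation operators and matrix coefficients follows Lehner (1999).

**Lemma A.4.** *Let $H_{\rm free}$ be the free model of $H(s_\tau)$. There are a constant $K$, independent of $\tau\in[\tau_1,\tau_2]$, and a sequence $\eta_T\to0$ with the following property. For large $T$, every unit vector $\psi$ and every real symmetric block-diagonal $A$ with $\|A\|\le1$,*
$$|\langle\psi,A\psi\rangle-[A]|\le K(\|H_{\rm free}\psi\|+\eta_T)^{1/2}.$$

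*Proof.* We identify $D$ with $D\otimes1$. Inner products are conjugate-linear in the first argument.

The entries of $\mathcal Y_0$ have covariance $m^{-1}S_1\otimes S_2$. Regard $v_i$ and $e_t$ as vectors in the direct sum, and put
$$\Lambda=m^{-1/2}S^{1/2}\sum_{i,t}(v_ie_t'+e_tv_i')\otimes\ell_{it}.$$
Then $H_{\rm free}=-s(I-S)+\Lambda S^{1/2}+S^{1/2}\Lambda^*$. For block-diagonal $D$,
$$\Lambda^*D\Lambda=\operatorname{diag}(\langle D\rangle_2I,\ \langle D\rangle_1I). \tag{A.10}$$
So $\Lambda$ is bounded, and $\eta_T:=\|\Lambda^*M\Lambda-\zeta\|\to0$ by (A.9).

Put $\eta=\|H_{\rm free}\psi\|+\eta_T$. We may assume that $\eta\le1$. We write $\approx$ for equality up to $O(\sqrt\eta)$.

*Step 1: two waves.* Let $x=S^{1/2}\psi$, and define the bounded vectors
$$y=\Theta^{-1}(\Lambda^*\psi+\zeta x),\qquad\tilde y=\Theta^{-1}(\Lambda^*\psi+\bar\zeta x).$$
Then $x=(y-\tilde y)/(2\mathrm i)$. We have $H_{\rm free}\psi=M^{-1}\psi+\Lambda x+S^{1/2}\Theta y$, and hence
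$$\psi=-M\Lambda x-MS^{1/2}\Theta y+O(\eta). \tag{A.11}$$
Applying $\Lambda^*$ gives $\Theta y+\Lambda^*MS^{1/2}\Theta y=O(\eta)$. Equivalently, $w+V^*w=O(\eta)$, where
$$w=\Theta^{1/2}y,\qquad V=\Theta^{1/2}S^{1/2}\bar M\Lambda\Theta^{-1/2}.$$
By (A.8), $V^*V=\Theta^{-1/2}\Lambda^*(\operatorname{Im}M)\Lambda\Theta^{-1/2}=I+O(\eta)$. Therefore
$$\|w+Vw\|^2=2\operatorname{Re}\langle w+V^*w,w\rangle+\|Vw\|^2-\|w\|^2=O(\eta).$$
The same argument applies with $(M,\zeta)$ replaced by $(\bar M,\bar\zeta)$ and $\Theta$ unchanged. We obtain
$$y\approx-S^{1/2}\bar M\Lambda y,\qquad\tilde y\approx-S^{1/2}M\Lambda\tilde y. \tag{A.12}$$
By (A.12) and (A.8), $-MS^{1/2}\Theta y\approx(\operatorname{Im}M)\Lambda y$. Substituting this and $x=(y-\tilde y)/(2\mathrm i)$ into (A.11) yields
$$2\mathrm i\,\psi\approx M\Lambda\tilde y-\bar M\Lambda y. \tag{A.13}$$

*Step 2: the waves are orthogonal in each block.* Let $\beta_i=\langle\tilde y_i,y_i\rangle$, where the subscript denotes the block. By (A.12) and (A.10),
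$$\beta_1\approx\langle S\bar M^2\rangle_1\,\beta_2,\qquad\beta_2\approx\langle S\bar M^2\rangle_2\,\beta_1 .$$
By (A.8) and (A.9),
$$\langle S|M|^2\rangle_1=\frac{\operatorname{Im}\zeta_2}{\operatorname{Im}\zeta_1}+O(\eta_T),\qquad\langle S|M|^2\rangle_2=\frac{\operatorname{Im}\zeta_1}{\operatorname{Im}\zeta_2}+O(\eta_T). \tag{A.14}$$
Clearly $|\langle S\bar M^2\rangle_2|\le\langle S|M|^2\rangle_2$. In the first block the corresponding inequality is strict in the limit:
$$\lim|\langle S\bar M^2\rangle_1|=\Big|\int_0^\infty\frac{du}{(su^a+\bar\zeta_1)^2}\Big|<\int_0^\infty\frac{du}{|su^a+\zeta_1|^2}=\lim\langle S|M|^2\rangle_1,$$
because the first integrand has nonconstant argument. The gap is uniform in $\tau\in[\tau_1,\tau_2]$ by continuity. The product $\langle S\bar M^2\rangle_1\langle S\bar M^2\rangle_2$ thus has modulus bounded away from one, and $\beta_1\approx\beta_2\approx0$.

*Step 3: evaluation.* Put $\alpha_i=\|y_i\|^2+\|\tilde y_i\|^2$. Expand $\langle\psi,A\psi\rangle$ using (A.13) and (A.10). The cross terms are bounded multiples of $\beta_1$ and $\beta_2$. By (A.8),
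$$4\langle\psi,A\psi\rangle\approx\frac{\alpha_2}{\operatorname{Im}\zeta_1}\cdot\frac{\operatorname{tr}(A_1\operatorname{Im}M_1)}m+\frac{\alpha_1}{\operatorname{Im}\zeta_2}\cdot\frac{\operatorname{tr}(A_2\operatorname{Im}M_2)}m .$$
By (A.12) and (A.10), $\alpha_1\approx\langle S|M|^2\rangle_1\alpha_2$. By (A.14), the two prefactors are therefore approximately equal. Hence
$$\langle\psi,A\psi\rangle\approx\alpha\,m^{-1}\operatorname{tr}(A\operatorname{Im}M)$$
for a number $\alpha$ that does not depend on $A$. Subtracting $[A]$ times the same relation for $A=I$ proves the lemma. $\square$

We transfer this inequality to $H(s_\tau)$ by a linearization in the spirit of Haagerup and Thorbjørnsen (2005).

**Lemma A.5.** *For each $\varepsilon\in(0,1)$ there is $K_\varepsilon$, independent of $\tau\in[\tau_1,\tau_2]$, with the following property. For each $\tau$ and each nonrandom sequence of matrices $A$ as in Lemma A.4, with probability tending to one,*
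$$|\langle\psi,A\psi\rangle-[A]|\le2\varepsilon+K_\varepsilon^2\|H(s_\tau)\psi\|^2\quad\text{for all unit vectors }\psi .$$

*Proof.* Let $A_\circ=A-[A]I$, so that $\|A_\circ\|\le2$. By Lemma A.4, there is $K_\varepsilon$ such that $K_\varepsilon^2H_{\rm free}^2\pm A_\circ\ge-\varepsilon$ for large $T$. Consider
$$Q=\begin{pmatrix}K_\varepsilon H(s_\tau)\\(3I\pm A_\circ)^{1/2}\end{pmatrix}.$$
Its free version satisfies $Q_{\rm free}^*Q_{\rm free}\ge3-\varepsilon$. The spectrum of the dilation of $Q_{\rm free}$ therefore lies in $\{0\}\cup\{x:x^2\ge3-\varepsilon\}$.

The dilation of $Q$ has dimension polynomial in $T$, and its parameters satisfy (A.6) up to constants. By (R1), every singular value of $Q$ lies within $o_p(1)$ of this set, uniformly. But $Q'Q\ge I$ always, so no singular value is near zero. Hence $Q'Q\ge3-2\varepsilon$ with probability tending to one. The two choices of sign give the claim. $\square$

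### Proofs of the main results

*Proof of Theorem 4.1.* Part (i) follows from Lemma A.3, (A.3) and the uniform convergence $(j/m)^ac_j/c_m\to1$ on $\mathcal J$.

For (ii), we may assume that $\|A_T\|\le1$. Put
$$\chi_j=(E_1^{-1}\hat v_j,\ E_2^{-1}\hat u_j),\qquad\psi_j=\chi_j/\|\chi_j\| .$$
The singular vector equations say that $\chi_j$ is annihilated by $H(\hat s_j)$ with $\mathcal Y$ in place of $\mathcal Y_0$. By Lemma A.2, $\max_{j\in\mathcal J}\|H(\hat s_j)\psi_j\|\to_p0$.

On $(I-\Pi)\mathcal H$ we have $H(s)=-sE_1^2\le-s/2$. The component of $\psi_j$ in that subspace is therefore uniformly $o_p(1)$ and may be discarded. By Lemma A.3,
$$\|H(s_\tau)\psi_j\|\le|s_\tau-s_{j/m}|+o_p(1)$$
uniformly in $j\in\mathcal J$.

Fix $\varepsilon$, and choose a finite grid in $[\tau_1,\tau_2]$. Make it so fine that the grid point $\tau$ nearest to $j/m$ satisfies
$$K_\varepsilon^2|s_\tau-s_{j/m}|^2\le\varepsilon,\qquad\|\Gamma_\tau-\Gamma_{j/m}\|_1\le\varepsilon .$$
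The second requirement can be met because $|xp_b'(x)|\lesssim p_b(x)$.

Apply Lemma A.5 at each grid point to $A=\operatorname{diag}(0,E_2A_TE_2)$, and also with $A_T$ replaced by $I$. To evaluate $[A]$, note that
$$E_2(\operatorname{Im}M_2)E_2=s^{-1}\operatorname{Im}\{z\Sigma_2(I+z\Sigma_2)^{-1}\},\qquad z=\zeta_2/s .$$
By Lemma A.1(ii) and (A.2),
$$\Big\|m^{-1}E_2(\operatorname{Im}M_2)E_2-\frac{\pi\tau}{\gamma s}\Gamma_\tau\Big\|_1\to0 .$$
Let $\varpi=\pi\tau m/(\gamma s\operatorname{tr}\operatorname{Im}M)$. It is bounded away from zero, uniformly in $\tau$, because $\operatorname{tr}\operatorname{Im}M\lesssim m$. Also $\operatorname{tr}\Gamma_\tau\to1$. Thus, with probability tending to one, for all $j\in\mathcal J$,
$$\frac{\hat u_j'A_T\hat u_j}{\|\chi_j\|^2}=\varpi\operatorname{tr}(A_T\Gamma_\tau)+O(\varepsilon),\qquad\frac1{\|\chi_j\|^2}=\varpi+O(\varepsilon).$$
Dividing the first relation by the second and letting $\varepsilon\to0$ proves (ii). The second relation also gives
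$$\max_{j\in\mathcal J}\hat u_j'\Sigma_2\hat u_j\le\max_{j\in\mathcal J}\|\chi_j\|^2=O_p(1). \tag{A.15}$$

For (iii), use $A=\operatorname{diag}(\Pi E_1D_TE_1\Pi,0)$. By Lemma A.1(ii) and (A.2), $m^{-1}E_1(\operatorname{Im}M_1)E_1$ differs from $(\pi\tau/(\gamma s))\Upsilon_\tau$ by $o(1)$ in trace norm. The rest of the argument is identical. $\square$

*Proof of Corollary 4.1.* Take $A_T$ to be the symmetric part of $L^h$. Since $f_k^*L^hf_k=(1-h/T)e^{-\mathrm i\lambda_kh}$,
$$\operatorname{tr}(A_T\Gamma_{j/m})=\int_0^\infty\cos(ux)\,p_2(x)\,dx+o(1),\qquad u=\frac{2z\varphi}{\sin\varphi},$$
uniformly in $j\in\mathcal J$. Here
$$p_2(x)=\frac{4\cos\varphi}\pi\cdot\frac{x^2}{(1-x^2)^2+4x^2\cos^2\varphi}.$$
By residues, the integral equals $e^{-u\cos\varphi}\sin(\varphi-u\sin\varphi)/\sin\varphi$. $\square$

## Appendix B: Local Whittle estimation

Define
$$R(\delta,\tau)=\log\int_0^1x^{2\delta}\,\frac{p_b(x/x_\tau)}{2x_\tau}\,dx+2\delta,\qquad\delta>-d-1/2 .$$

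*Proof of Proposition 4.1.* The function $R(\cdot,\tau)$ has a positive second derivative and tends to infinity at both ends of its domain. Its first-order condition is (4.1). This gives existence and uniqueness, and analyticity follows from the implicit function theorem.

(i) Let $\tau\to0$. Up to a term free of $\delta$, dominated convergence gives $R(\delta,\tau)\to2\delta-\log(1+2\delta-b)$ for $\delta>d-1/2$. This limit is minimized at $d$. As $\tau\to\infty$, the limit is $2\delta-\log(1+2\delta+b)$, which is minimized at $-d$. By convexity, the minimizers converge.

(ii) The condition $a\ge2d+1$ is equivalent to $\cos\theta_b\ge0$. In that case
$$\log p_b(e^t)=\text{const}-\log(\cosh bt+\cos\theta_b)$$
is strictly concave in $t$. The densities proportional to $x^{2\delta}p_b(x/x_\tau)$ on $(0,1)$ then have a strictly monotone likelihood ratio in $\tau$, as they do in $\delta$. So the mean of $\log x$ is strictly increasing in both parameters. Equation (4.1) sets this mean equal to $-1$, and hence $\delta(\tau)$ is strictly decreasing.

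(iii) Put $h=\delta(\tau)-d$, which tends to zero, and let
$$\varrho(y)=\frac{1+2y^b\cos\theta_b}{1+2y^b\cos\theta_b+y^{2b}} .$$
Since $p_b(y)\propto y^{-b}(1-\varrho(y))$, equation (4.1) becomes
$$\frac{2h}{(1+2h)^2}=x_\tau^{1+2h}\int_0^{1/x_\tau}y^{2h}(1+\log x_\tau+\log y)\,\varrho(y)\,dy .$$
The bound $|\varrho(y)|\lesssim1\wedge y^{-b}$ first gives $h=O(x_\tau^{1/2})$, so that $x_\tau^{2h}\to1$. It then gives
$$2h=\Big\{\int_0^\infty\varrho(y)\,dy+o(1)\Big\}\,x_\tau\log x_\tau .$$
With $z=e^{\mathrm i\theta_b}$, we have $\varrho(y)\sin\theta_b=\operatorname{Im}\{z^2/(y^b+z)\}$. By (A.1), the integral equals $\kappa_b\sin(\theta_b+\pi/\gamma)/\sin\theta_b$. Finally, $\theta_b+\pi/\gamma=\pi-\pi(a-2)/\gamma$. $\square$

*Proof of Theorem 4.2.* Fix $\delta>-1/2$ and $\eta\in(0,1)$. Apply Theorem 4.1(ii) to the real part of $\sum_{\eta m<k\le m}(k/m)^{2\delta}f_kf_k^*$. Uniformly in $j\in\mathcal J$,
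$$\sum_{\eta m<k\le m}(k/m)^{2\delta}|f_k^*\hat u_j|^2=\int_\eta^1x^{2\delta}\,\frac{p_b(x/x_{j/m})}{2x_{j/m}}\,dx+o_p(1).$$
By Lemma A.1(iii) and summation over dyadic blocks, the terms with $k\le\eta m$ contribute at most a constant times
$$\eta^{\min(1,1+2\delta)}\,(1+\hat u_j'\Sigma_2\hat u_j).$$
Using (A.15) and letting $\eta\to0$, we get $\max_{j\in\mathcal J}|R_j(\delta)-R(\delta,j/m)|\to_p0$.

Both functions are convex in $\delta$, and $R$ is jointly continuous. The convergence is therefore also uniform over $\delta\in[\Delta_1,\Delta_2]$. On $[\Delta_1,\Delta_2]\times[\tau_1,\tau_2]$, the derivative $\partial_\delta^2R$ is bounded away from zero. Hence the constrained minimizers converge uniformly in $j$. $\square$

*Proof of Corollary 4.2.* By analyticity and Proposition 4.1(i), each of the equations $\delta(\tau)=0$ and $\delta(\tau)=1/2$ has finitely many solutions. Theorem 4.2 classifies all $j\in\mathcal J$ for which $j/m$ lies outside an arbitrarily small neighbourhood of these solutions. The indices $j<\tau_1m$ change each ratio by at most $\tau_1$, which is arbitrary. The limits are positive and finite because $\delta$ is continuous and runs from $d>1/2$ to $-d<0$. $\square$
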